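# The Price of Locality in Graph-Based RAG: Sharp Retrieval Guarantees at Constant Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based Retrieval-Augmented Generation (RAG) grows a context outward from a seed node, guided by noisy evidence about each node's relevance to the query. The existing guarantee for query-aware flow diffusion needs a signal-to-noise ratio that grows with the graph. We determine what retrieval costs when this ratio is constant. Let the graph have maximum degree $b+1$, and let the relevant set be connected, with at most $r$ nodes and radius at most $d$. Retrieval at polynomial cost is possible on all such graphs exactly when the relative entropy between relevant and irrelevant attributes exceeds $\log b$. Above this threshold, a training-free traversal reaches recall $1-\varepsilon$ while returning $O(r\varepsilon^{-\gamma})$ nodes and examining $O(r(d/\varepsilon)^{\gamma})$ nodes, for an explicit exponent $\gamma$. For Gaussian embeddings with signal-to-noise ratio $\mu$, we have $\gamma=2\log b/(\mu^2-2\log b)$. When $C\log(r/\varepsilon)\le d\le\sqrt r$, both bounds are optimal up to logarithmic factors on every regular graph of sufficiently large logarithmic girth, even for algorithms that know the graph. In contrast, at every fixed signal-to-noise ratio, flow diffusion can need a context exponential in $d$, whatever function of the endpoints it uses as edge weight.

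## 1 Introduction

A graph-based retriever follows relations out of a seed entity to collect the evidence for a multi-hop question. It should find the relevant nodes, keep the returned context short, and examine little of the graph. The first goal conflicts with the other two because relevance is judged with error. The errors also persist: an embedding that misrepresents a node does so every time it is read.

Zhou et al. (2026) introduced Query-Aware Flow Diffusion RAG (QAFD-RAG), which weights each edge using its endpoints and the query. They prove recovery when the signal-to-noise ratio is $\omega(\sqrt{D\log|\mathcal V|})$, where $D$ is the embedding dimension and $\mathcal V$ is the node set. At that ratio, a threshold on query similarity already classifies every node correctly with high probability. The guarantee therefore leaves open the situation in which traversal is hard: some relevant nodes look irrelevant, and the retriever must pass through them to reach the rest.

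This leads to the following question.

> **Q:** When every node can be misjudged with constant probability, when is local retrieval possible, and how many nodes must it examine and return?

For a single path in a tree, sequential decoding suggests an answer. Beyond a *cutoff rate*, the work per step is bounded (Fano, 1963; Coughlan & Yuille, 2002). We show that there is no such cutoff once the relevant set may branch. Our contributions are as follows.

**C1. Query-Aware Debt Traversal.** We give an algorithm that accumulates evidence along paths. Its guarantees hold on every graph of bounded branching, for relevant sets of any shape, and do not depend on the size of the graph (Theorem 3).

**C2. Matching Lower Bounds.** Its context size and its number of probes are both optimal up to logarithmic factors (Theorem 5), and its signal threshold is exact (Theorem 7). The optimal work exceeds the optimal context size by a factor of about $d^\gamma$, at every fixed signal strength above the threshold. This is our main result.

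**C3. A Separation from Edge Reweighting.** At every fixed signal strength, flow diffusion needs an exponentially large context to retrieve one chain in a tree. This holds for every weighting rule based on an edge's endpoints and the query (Theorem 8).

**Notation.** Logarithms are natural unless a base is shown. Paths are simple. The letters $c,C$ denote positive constants that may change between lines and depend only on the parameters $P,Q,b,K$ defined below.

## 2 Methodology

### 2.1 Framework Overview

Fix a query. Each node has an attribute, such as its embedding or the verdict of a language model, whose law depends on whether the node is relevant.

**Definition 1 (Retrieval Model).** Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with a seed $s$. The relevant set $R\ni s$ is unknown. It has *radius* at most $d$ if each of its nodes is joined to $s$ by a path inside $R$ with at most $d$ edges. The attributes are independent, with
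$$X_v\sim P\ \ (v\in R),\qquad X_v\sim Q\ \ (v\notin R).$$
A *retriever* knows $\mathcal G,s,P,Q$ and may be randomized. It adaptively *probes* nodes, anywhere in the graph, to read their attributes. It then returns a set $S$ of probed nodes, called the *context*.

**Assumption 1.** The laws $P$ and $Q$ are mutually absolutely continuous, and $\log\ell$ has finite variance under $P$, where $\ell=dP/dQ$. For some $b>1$ and $K\ge1$, at most $Kb^j$ paths with $j$ edges start at any node.

For an integer $b\ge2$, every graph of maximum degree $b+1$ satisfies the path bound with $K=2$.

Write $\mathrm{KL}=\mathbb E_P\log\ell$, and let $D_t(P\|Q)=\frac1{t-1}\log\mathbb E_Q\ell^t$ be the Rényi divergence. When $\mathrm{KL}>\log b$, there is a unique $\alpha\in(0,1)$ with $D_\alpha(P\|Q)=\log b$; see Appendix A2.1. The *retrieval exponent* is
$$\gamma:=\frac{\alpha}{1-\alpha}.\tag{1}$$

For example, let relevant embeddings have law $N(\boldsymbol\mu_q,\sigma^2\mathbf I)$ and irrelevant ones $N(\boldsymbol\mu_0,\sigma^2\mathbf I)$. This is a case of the embedding model of Zhou et al. (2026), with known means. With $\mu=\|\boldsymbol\mu_q-\boldsymbol\mu_0\|/\sigma$, we have $D_t=t\mu^2/2$. The condition becomes $\mu^2>2\log b$, and
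$$\gamma=\frac{2\log b}{\mu^2-2\log b}.\tag{2}$$

### 2.2 Query-Aware Debt Traversal

Each node contributes its log-likelihood ratio and pays for one step of branching:
$$Y_v:=\log\ell(X_v)-\log b,\qquad Y(\pi):=\sum_{v\in\pi}Y_v .$$

**Definition 2 (Debt and Windows).** The *debt* of a path is the maximum of $-Y(\sigma)$ over its suffixes $\sigma$, including the empty one. Given $h\ge0$ and an integer $L\ge2$, a *window* is a path with at most $L$ nodes. A window $W$ is *viable* if

1. $Y(\sigma)\ge-h$ for every contiguous subpath $\sigma$ of $W$, and
2. $Y(W)\ge0$ whenever $W$ has exactly $L$ nodes.

The algorithm uses a generous debt limit $h$ to decide where to go, and a stricter limit $h_0$ to decide what to return. Keeping only the last $L$ nodes of each path makes it efficient on graphs with cycles.

> **Algorithm 1: Query-Aware Debt Traversal**
>
> **Input:** graph $\mathcal G$, seed $s$, limits $h\ge h_0\ge0$, window length $L$.
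> **Output:** context $S$.
>
> 1. Probe $s$, set $S\gets\emptyset$, and enqueue the window $(s)$.
> 2. While the queue is nonempty, remove a window $W$, with last node $v$.
>    - If the debt of $W$ is at most $h_0$, add $v$ to $S$.
>    - For each neighbor $u\notin W$ of $v$, probe $u$ if it is new. Form $W'$ by appending $u$ to $W$ and keeping at most the last $L$ nodes. Enqueue $W'$ if it is viable and has not been enqueued before.
> 3. Return $S$.

The algorithm needs neither the size nor the shape of $R$, and it only probes neighbors of nodes already probed.

## 3 Complexity and Statistical Guarantees

Assumption 1 is in force throughout. All proofs are in Appendix A2.

**Theorem 3 (Recovery and Locality).** *Suppose $\mathrm{KL}>\log b$. Given $d\ge1$ and $\varepsilon\in(0,1)$, run Algorithm 1 with*
$$h=\frac{\log(3(d+1)/\varepsilon)}{1-\alpha},\qquad h_0=\frac{\log(3/\varepsilon)}{1-\alpha},\qquad L=\lceil C_0h\rceil,$$
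*where $C_0$ is a sufficiently large constant. If $R$ has radius at most $d$, each node of $R$ is returned with probability at least $1-\varepsilon$, and*
$$\mathbb E|S|\le C|R|\,\varepsilon^{-\gamma},\qquad \mathbb E[\text{probes}]\le C|R|\,(d/\varepsilon)^{\gamma}.$$
*The expected running time is at most $|R|(2d/\varepsilon)^C$.*

**Corollary 4 (Complete Recovery).** *Suppose $\mathrm{KL}>\log b$ and $\delta\in(0,1)$. Take $h=h_0=\log(2r/\delta)/(1-\alpha)$ and $L=\lceil C_0h\rceil$. For every connected $R\ni s$ with $|R|\le r$, Algorithm 1 returns $S\supseteq R$ with probability at least $1-\delta$. It makes at most $Cr(r/\delta)^\gamma$ probes in expectation.*

The factor $d^\gamma$ in Theorem 3 comes from a union bound over the hops of a path. A best-first search might be expected to avoid it, by searching deeply only where it is stuck. The next theorem shows that no retriever can.

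**Theorem 5 (Optimality).** *Let $b\ge2$ be an integer and suppose $\mathrm{KL}>\log b$. There is a constant $C_*$ with the following property. Let $0<\varepsilon\le1/20$, put $g=\lceil C_*\log(r/\varepsilon)\rceil$, and suppose $g\le d\le\sqrt r$. Let $\mathcal G$ be any $(b+1)$-regular graph of girth at least $g$, with any seed.*

*Suppose a retriever satisfies $\mathbb E|R\setminus S|\le\varepsilon r$ for every $R$ of size at most $r$ and radius at most $d$. Then, with maxima taken over these sets,*
$$\text{(i)}\quad\max_R\mathbb E|S|\ge\frac{c\,r\,\varepsilon^{-\gamma}}{\log^{2+2\gamma}(1/\varepsilon)},\qquad\qquad\text{(ii)}\quad\max_R\mathbb E[\text{probes}]\ge\frac{c\,r\,(d/\varepsilon)^{\gamma}}{\log^{2+2\gamma}(d/\varepsilon)}.$$

Such graphs exist with only $\mathrm{poly}(r/\varepsilon)$ nodes (Erdős & Sachs, 1963). Part (i) applies even to a retriever that reads the entire graph.

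Taking $r=d^2$ settles the work per relevant node. Consider retrievers that achieve expected recall $1-\varepsilon$ with at most $w|R|$ expected probes, for every $R$ of radius at most $d$. For $\varepsilon\le1/20$ and all $d\ge C\log(1/\varepsilon)$, the least $w$ attainable on all graphs of maximum degree $b+1$ is $(d/\varepsilon)^\gamma$, up to a power of $\log(d/\varepsilon)$. For Gaussian embeddings with $\mu^2/\log b=3,4,6$, the exponent is $2,1,\tfrac12$, respectively.

The hard instance in part (ii) is a critical branching process. Any of its deepest nodes might lead to a large relevant region, so almost all of them must be reached. By criticality, every overlooked branch loses one deepest node on average, wherever it was overlooked. Losses therefore add up across depths, and a typical place where a branch could start must be searched until its miss probability is about $\varepsilon/d$.

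The probe bound also survives access to a list of the best global matches.

**Corollary 6 (Vector Indexes).** *In Theorem 5, let $\mathcal G$ be finite and $\varepsilon\le1/60$. Let $A$ be a set of attribute values with $P(A)+Q(A)\le\varepsilon/r$. Part (ii) still holds if the retriever is given, for free, all nodes with $X_v\in A$ and their attributes.*

For Gaussian embeddings, Cauchy–Schwarz gives $P(A)\le e^{\mu^2/2}\sqrt{Q(A)}$. The free list may thus contain about the top $c(\varepsilon/r)^2$ fraction of the whole graph.

**Theorem 7 (Exact Threshold).** *Let $\mathcal G$ be the infinite $b$-ary tree rooted at $s$, with $b\ge2$, and let $d\ge C$. Suppose a retriever satisfies $\mathbb E|R\setminus S|\le|R|/10$ whenever $R$ is a path from $s$ with at most $d$ edges. If $\mathrm{KL}\le\log b$, it makes at least $e^{c\sqrt d}$ probes in expectation for some such $R$. If $\mathrm{KL}<\log b$, the bound improves to $e^{cd}$.*

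**Comparison with Flow Diffusion.** Give each edge the weight $\psi(X_u,X_v)$, where $\psi$ is positive, symmetric and measurable, and may depend on the query. For a fixed query, this covers the Mean, Product and Hybrid weights of Zhou et al. (2026) with positive similarities.

Let $\mathbf L$ be the weighted Laplacian, let $\Delta$ be the mass placed at $s$, and let the sink capacities satisfy $1\le T_v\le b+1$. Flow diffusion returns the support of the finitely supported vector $\mathbf x\ge0$ that satisfies
$$m_v:=\Delta\mathbf 1\{v=s\}-(\mathbf L\mathbf x)_v\le T_v,\qquad\text{with equality when }x_v>0 .\tag{3}$$

**Theorem 8 (Limits of Edge Reweighting).** *Let $\mathcal G$ be the infinite $b$-ary tree rooted at $s$, with $b\ge2$, and let $R$ be a path from $s$ with $d\ge C$ edges. Fix any $\psi$. With probability at least $1-e^{-cd}$, for every $\Delta$, a solution of (3) whose support contains half of $R$ has support size at least $e^{cd}$. The constants do not depend on $\psi$.*

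The same holds on any truncation of the tree whose leaves lie beyond the support. When $\mathrm{KL}>\log b$, Algorithm 1 reaches any fixed recall below one on this instance with $O(d)$ returned nodes and $O(d^{1+\gamma})$ probes. The reason for the gap is that diffusion conserves mass, so what leaks away at one misjudged node is never regained. Debt can be repaid by later evidence.

## 4 Conclusion, Limitations, and Future Work

At constant signal strength, relative entropy decides whether retrieval at polynomial cost is possible. One Rényi exponent then determines both the optimal context size and the optimal work. Accumulating evidence along paths attains both, whereas flow diffusion with reweighted edges can be exponentially worse.

Several questions remain. Our bounds differ by logarithmic factors, and we do not determine the optimal cost when a size bound $r<d^2$ is known in advance. Graphs with many short cycles may be easier than Theorem 3 indicates. The model assumes independent attributes with known laws and a relevant seed. Finally, optimality concerns probes and context size. The running time has a larger polynomial overhead, and we report no experiments.

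# Appendix

## A1 Extended Related Work

### A1.1 Graph Diffusion and Retrieval

Flow diffusion was formulated by Fountoulakis et al. (2020). Yang & Fountoulakis (2023) and Back de Luca et al. (2024) analyzed weights derived from attributes and noisy labels in random cluster models. Zhou et al. (2026) made the weights depend on a query. Other work computes diffusions faster (Chen et al., 2021; Wei & Yang, 2026; Li et al., 2026). Theorem 8 concerns the exact solution of the diffusion problem, so a faster solver does not affect it.

### A1.2 Hidden Paths and Sequential Decoding

Detection of a hidden path or set, with all attributes observed, is studied by Arias-Castro et al. (2008), Addario-Berry et al. (2010), and Chatterjee & Zeitouni (2018). On trees, the detection threshold for a path compares relative entropy with the logarithm of the branching number (Arias-Castro et al., 2008; Berger & Peres, 2013). Theorem 7 is the counterpart of that threshold for probes.

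Our score $Y$ is the Fano metric (Fano, 1963), and debt is the CUSUM statistic of Page (1954). Rényi exponents govern the work of sequential decoding (Jacobs & Berlekamp, 1967; Arıkan, 1996), and Lemma 10 adapts the single-burst argument from that literature. Coughlan & Yuille (2002) obtain linear expected search time for one planted path in a tree when the signal is strong enough. Boczkowski et al. (2021) search for one target in a tree using persistently noisy pointers.

### A1.3 Positioning

Those search results concern one path or one target in a tree. We treat connected sets of unknown shape in graphs with cycles, and we separate the cost of probing from the size of the output. The main new steps are the critical-forest inequality (Lemma 11), which forces the factor $d^\gamma$ at every signal strength, and its transfer to known graphs of polynomial size.

## A2 Proof of Main Results

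### A2.1 Random Walk Estimates

Let $Y=\log\ell(X)-\log b$, and let $\Sigma_j$ be a sum of $j$ independent copies of $Y$. The function
$$\Lambda(t)=\log\big(b\,\mathbb E_Qe^{tY}\big)$$
is convex and continuous on $[0,1]$, and equals $(1-t)(\log b-D_t(P\|Q))$ on $(0,1)$. We have $\Lambda(0)=\log b>0$ and $\Lambda(1)=0$. The left derivative at $1$ is $\mathrm{KL}-\log b$.

Suppose $\mathrm{KL}>\log b$. Then $\Lambda$ has a unique zero $\alpha\in(0,1)$, and $\Lambda'(\alpha)<0$. Put $t_0=(1+\alpha)/2$ and $\kappa=-\Lambda(t_0)>0$. Define the probability law $d\tilde P=b\,e^{\alpha Y}dQ$. Under $\tilde P$, the variable $Y$ has negative mean $\Lambda'(\alpha)$ and finite exponential moments near zero. For $f\ge0$,
$$b^j\,\mathbb E_Qf(\Sigma_j)=\tilde{\mathbb E}\big[e^{-\alpha\Sigma_j}f(\Sigma_j)\big].\tag{4}$$

**Lemma 9.** *For $x\ge0$ and $j\ge1$:*

- *(a) $\Pr_P(\inf_i\Sigma_i<-x)\le e^{-(1-\alpha)x}$.*
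- *(b) $\Pr_P(\Sigma_j<0)\le e^{-\kappa j}$ and $b^j\Pr_Q(\Sigma_j\ge0)\le e^{-\kappa j}$.*
- *(c) $\sum_{i\ge0}b^i\Pr_Q(\Sigma_i\ge-x)\le Ce^{\alpha x}$.*

*Proof.* We have $\mathbb E_Pe^{-(1-t)Y}=e^{\Lambda(t)}$. Thus $e^{-(1-\alpha)\Sigma_i}$ is a mean-one martingale under $P$, and the maximal inequality gives (a). Markov's inequality applied to $e^{-(1-t_0)\Sigma_j}$ and $e^{t_0\Sigma_j}$ gives (b).

By the strong Markov property, the walk under $\tilde P$ visits any unit interval at most $\sum_{i\ge0}\tilde\Pr(|\Sigma_i|\le1)$ times in expectation. This sum is finite by a Chernoff bound. By (4), the sum in (c) is therefore at most $C\sum_{k\ge0}e^{\alpha(x-k)}$. ∎

### A2.2 Proof of Theorem 3 and Corollary 4

**Recall.** Fix $v\in R$ and a path inside $R$ from $s$ to $v$ with at most $d+1$ nodes. Apply Lemma 9(a) backward from each of its nodes, and Lemma 9(b) to each of its windows with $L$ nodes. Except with probability
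$$(d+1)\big(e^{-(1-\alpha)h}+e^{-\kappa L}\big)+e^{-(1-\alpha)h_0},$$
all windows on the path are viable and the last has debt at most $h_0$. In that case $v$ is returned. The displayed quantity is at most $\varepsilon$ when $C_0\ge1/\kappa$.

**Windows that meet $R$.** Suppose an enqueued window meets $R$ and ends at $v\notin R$. Its suffix after the last relevant node is a path of irrelevant nodes with $Y\ge-h$. By Assumption 1 and Lemma 9(c), the expected number of such $v$ is at most $C|R|e^{\alpha h}$. If the window causes $v$ to be returned, the suffix has $Y\ge-h_0$. The expected number of those $v$ is at most $C|R|e^{\alpha h_0}$.

**Windows that avoid $R$.** Call a viable window with $L$ nodes, all irrelevant, a *decoy*. An enqueued window with fewer than $L$ nodes contains $s$, so every enqueued window that avoids $R$ is a decoy. We show that the expected number of nodes on enqueued decoys is at most $|R|$.

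Let $v$ be such a node. Tracing the algorithm backward gives decoys $W_1,\dots,W_k$ such that $W_1$ contains a neighbor of $R$, consecutive decoys intersect, and $v\in W_k$. Choose a shortest sequence with these properties. Its nonconsecutive members are disjoint.

For even $i<k$, take a minimal subpath of $W_i$ joining $W_{i-1}$ to $W_{i+1}$, and let $\sigma_i$ be its interior, which may be empty. If $k$ is even, take a minimal subpath of $W_k$ from $W_{k-1}$ to $v$, and delete its first node to obtain $\sigma_k$. The paths
$$W_1,\ \sigma_2,\ W_3,\ \sigma_4,\ \dots$$
are pairwise disjoint and irrelevant. They satisfy $Y(W_i)\ge0$ and $Y(\sigma_i)\ge-h$. For a fixed sequence of disjoint paths, these events are independent.

We sum their probabilities one pair $(W,\sigma)$ at a time, starting from a node of $R$. From the current node, there are at most $Kb$ choices of a neighbor and $LK^2b^{L-1}$ choices of an $L$-node path $W$ through that neighbor. There are $L$ choices of the node of $W$ from which $\sigma$ leaves. The next current node is the end of $\sigma$, or the chosen node of $W$ if $\sigma$ is empty. By Lemma 9(b) and (c), each pair contributes a factor of at most
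$$CL^2e^{\alpha h-\kappa L}\le\tfrac12$$
when $C_0$ is large. The node $v$ is the final current node, with an empty last $\sigma$ if $k$ is odd. The expected count is thus at most $|R|\sum_{i\ge1}2^{-i}=|R|$.

**Totals.** In expectation, at most $C|R|e^{\alpha h}$ nodes end an enqueued window, and at most $C|R|e^{\alpha h_0}$ nodes are returned. Every probed node is the seed or a neighbor of a node of the first kind. Substituting $h$ and $h_0$ gives the two bounds. At most $LKb^L\le(2d/\varepsilon)^C$ windows end at any node, which gives the running time.

For Corollary 4, fix a spanning tree of $R$ rooted at $s$. Apply Lemma 9(a) and (b) once at each node, reading its root path backward. Except with probability $r(e^{-(1-\alpha)h}+e^{-\kappa L})\le\delta$, every window on every root path is viable. Since $h=h_0$, all of $R$ is then returned. The probe count is bounded as above. ∎

### A2.3 Two Inequalities on Trees

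We use Lorden's inequality (Lorden, 1970). If a random walk has i.i.d. steps $\xi$ with $\mathbb E\xi>0$, its expected overshoot at first passage above any level $x\ge0$ is at most $\mathbb E\xi^2/\mathbb E\xi$.

**Lemma 10 (One Hidden Path).** *Suppose $\mathrm{KL}>\log b$. There is a constant $h_*$ such that every $h\ge h_*$ admits an integer $2\le n\le Ch$ with the following property.*

*Consider a $b$-ary tree with $n$ levels and $B=b^{n-1}$ leaves. Under $\mathbb Q$, all attributes have law $Q$. Under $\mathbb P_u$, those on the path from the root to the leaf $u$ have law $P$ instead. Every randomized rule that selects a set $F$ of leaves from the attributes satisfies*
$$\mathbb E_{\mathbb Q}|F|+\frac{e^h}{B}\sum_u\mathbb P_u(u\notin F)\ \ge\ \Gamma(h):=\frac{c\,e^{\alpha h}}h .$$

*Proof.* If $\pi_u$ is the path to $u$, then $d\mathbb P_u/d\mathbb Q=b^ne^{Y(\pi_u)}$. So the left side equals
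$$\sum_u\mathbb E_{\mathbb Q}\big[\mathbf 1\{u\in F\}+b\,e^{h+Y(\pi_u)}\mathbf 1\{u\notin F\}\big]\ \ge\ b^{n-1}\,\mathbb E_Q\min(1,e^{h+\Sigma_n}).$$
By (4), for every $a>0$ this is at least $b^{-1}e^{\alpha h-a}\,\tilde\Pr(-h-a\le\Sigma_n\le-h)$.

Let $\tau$ be the first time that $\Sigma_j<-h$. Under $\tilde P$, Lorden's inequality bounds the expected overshoot by a constant, and Wald's identity then gives $\tilde{\mathbb E}\tau\le Ch$. Also $\tilde\Pr(\tau=1)\to0$ as $h\to\infty$. For suitable constants, with probability at least $1/2$ the overshoot is at most $a$ and $2\le\tau\le Ch$. Some $n$ in this range therefore has $\tilde\Pr(-h-a\le\Sigma_n\le-h)\ge c/h$. ∎

**The critical forest.** Fix $h,n,B$ as in Lemma 10, and integers $M\ge1$ and $m\ge2$. We define a random connected subset $R_0$ of the infinite $b$-ary tree $\mathcal T$.

- The *top tree* is a fixed complete binary tree of depth $\lceil\log_2M\rceil$ at the root. It has fewer than $4M$ nodes. A fixed set of $M$ of its leaves are the *hubs* of generation $0$.
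- The first two children of each hub of generation less than $m-1$ are its *ports*. Each port is independently *open* with probability $1/2$, and otherwise *closed*.
- Each open port starts a *link*, which is a uniformly random downward path with $n$ nodes, the port included. The last node of the link is a hub of the next generation.

The set $R_0$ is the union of the top tree and the links. Attributes have law $P$ on $R_0$ and $Q$ elsewhere. Each hub has, on average, one descendant hub in each later generation. Let $Z$ be the total number of hubs, so $\mathbb EZ=mM$.

An *explorer* makes a bounded number of adaptive probes in $\mathcal T$. Each probe reveals the attribute, and also all hubs on the path from the root to the probed vertex, inclusive. A hub is *found* if it has generation $0$ or has been revealed. It is *lost* if it is not found but its parent hub is.

Let $U$ be the number of hubs of generation $m-1$ that are never found. For a port $o$, consider the $B$ possible ends of a link from $o$, and let $F_o$ be the set of those at or below which a probe is made. Let $N'$ be the sum of $|F_o|$ over the closed ports of found hubs. These ports have disjoint subtrees, so
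$$N'\le\min\{\text{number of probes},\ 2BZ\}.\tag{5}$$

**Lemma 11 (Losses Add Across Generations).** *Every explorer satisfies*
$$\mathbb EN'+e^h\,\mathbb EU\ \ge\ (m-1)(M-\mathbb EU)\,\Gamma(h).$$

*Proof.* Generate the instance from independent variables attached to the vertices of $\mathcal T$. Each possible port gets a status and a link, and each vertex gets one sample from $P$ and one from $Q$.

For a fixed vertex $u$, the event that $u$ is a lost hub does not depend on the variables strictly below $u$, because the explorer has not looked there. A lost hub therefore still has one descendant hub per later generation on average. Every hub that is not found lies at or below exactly one lost hub. Hence the expected number of unfound hubs in generation $i$ equals the expected number of lost hubs in generations at most $i$. In particular,
$$\mathbb E[\text{number of lost hubs}]=\mathbb EU,$$
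and each generation contains at least $M-\mathbb EU$ found hubs in expectation.

Now fix a possible port $o$. Condition on the explorer's coins and on all variables outside the subtree of $o$. These determine the run up to its first probe in that subtree. They therefore determine whether $o$ is a port of a hub that is eventually found. Suppose it is.

Define a rule for Lemma 10 as follows. Given attributes on the first $n$ levels of the subtree of $o$, fill the deeper levels with fresh $Q$ samples. Run the explorer, reporting no hubs in this subtree, and select $F=F_o$.

If $o$ is closed, this run has the law of the real one. If $o$ is open and its link ends at $u$, the two runs agree until a probe is made at or below $u$. Thus $u$ is lost with probability $\mathbb P_u(u\notin F)$. By Lemma 10, the port contributes at least $\Gamma(h)/2$ in conditional expectation to $N'+e^h\cdot(\text{number of lost hubs})$.

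Summing over the two ports of each found hub in generations $0,\dots,m-2$ proves the lemma. ∎

We also need a tail bound for $Z$. For a single initial hub, let $a_i$ be the logarithm of the moment generating function, at $m^{-2}$, of the number of hubs in its first $i$ generations. Then $a_0=0$ and
$$a_{i+1}=m^{-2}+2\log\frac{1+e^{a_i}}2\le m^{-2}+a_i+\frac{a_i^2}4 .$$
Induction gives $a_i\le2i/m^2$ for $i\le m$, so $\mathbb Ee^{Z/m^2}\le e^{2M/m}$. Since $xe^{-x}$ decreases for $x\ge1$, for $M\ge m$ we obtain
$$\mathbb E\big[Z\,\mathbf 1\{Z>3mM\}\big]\le3mMe^{-M/m}.\tag{6}$$

### A2.4 Proof of Theorem 5

Identify $\mathcal T$ with the nonbacktracking walks from $s$ whose first step avoids one fixed neighbor. Let $\varphi:\mathcal T\to\mathcal V$ send a walk to its endpoint. The map $\varphi$ preserves adjacency. Distinct vertices with the same image are at distance at least $g$ in $\mathcal T$.

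In each part, we first choose a large constant $C_1$, then a small constant $c_1\le1$, and finally a large $C_*$.

**Part (i).** Put $\lambda=\log(1/\varepsilon)$ and define $h$ by $e^{(1-\alpha)h}=c_1/(\varepsilon\lambda^2)$. If $h<h_*$, then $\varepsilon$ is bounded below by a constant. The claim then follows from $\mathbb E|S|\ge(1-\varepsilon)r$ on an instance of size $r$.

Otherwise, take the forest with $m=2$ and $M=\lfloor r/(C_1\lambda)\rfloor$. It has at most $4M+2nM\le r$ nodes and depth less than $g/2$, and $\varphi$ is injective down to that depth. Let $R=\varphi(R_0)$. Condition on everything outside the subtree of one port, and apply Lemma 10 to the set of possible link ends that are returned. Summing over the $2M$ ports gives
$$\mathbb E|S|+e^h\,\mathbb E|R\setminus S|\ge M\Gamma(h)\ge c\,r\,e^{\alpha h}/\lambda^2 .$$
The second term on the left is at most $e^h\varepsilon r=c_1re^{\alpha h}/\lambda^2$. For small $c_1$, this proves (i).

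**Part (ii).** Let $\mathcal A$ be the retriever and $N$ its worst expected number of probes. We may assume that $1\le N\le r(d/\varepsilon)^\gamma$ and that $\mathcal A$ never repeats a probe. Put
$$\lambda=\log\frac d\varepsilon,\qquad m=\Big\lfloor\frac d{C_1\lambda}\Big\rfloor,\qquad M=\Big\lfloor\frac r{C_1\lambda m}\Big\rfloor,\qquad e^{(1-\alpha)h}=\frac{c_1d}{\varepsilon\lambda^2},\qquad\zeta=\frac\varepsilon{mB}.$$
For large $C_*$, we have $m\ge2$ and $h\ge h_*$. The quantities $h$, $n$ and $\log(1/\zeta)$ are at most $C\lambda$, with $C$ independent of $C_1$ and $c_1$. Since $d^2\le r$, we have $M/m\ge C_1\lambda/2$. Thus, for large $C_1$,
$$e^{-M/m}\le\zeta/6.\tag{7}$$
Call the forest *small* if $Z\le3mM$. A small forest has at most $4M+3nmM\le r/2$ nodes.

*Step 1: the retriever must look below almost every last hub.* For each hub $u$ of generation $m-1$, fix a complete binary tree $H_u$ rooted at its first child, with between $r/5$ and $r/2$ nodes. The map $\varphi$ is injective on $H_u$. For a small forest, both $\varphi(R_0)$ and $\varphi(R_0\cup H_u)$ have size at most $r$ and radius at most $2\log_2r+nm+1\le d$.

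The attribute laws of these two instances differ only on $\varphi(H_u)$. The probability that $\mathcal A$ never probes this set is therefore the same in both. In the second instance, that event causes at least $r/5$ misses. Hence, for every small forest and every last hub $u$,
$$\Pr\big(\mathcal A,\text{ run on }\varphi(R_0),\text{ never probes }\varphi(H_u)\big)\le5\varepsilon.\tag{8}$$

*Step 2: simulation by an explorer.* Let $J=\lfloor g/20\rfloor$ and $N_{\max}=\lceil12N/\zeta\rceil$. The current *zone* consists of the top tree and all vertices at most $J$ levels below a found hub.

The explorer runs $\mathcal A$ for at most $N_{\max}$ requests. When $\mathcal A$ requests $v$, the explorer probes a preimage of $v$ in the zone, chosen by a fixed rule, and passes on its attribute. If there is none, it passes on a fresh sample from $Q$.

Let $R^+=R_0\cup\bigcup_uH_u$. A *fault* occurs if the requested node has a preimage in $R^+$ that is not the vertex probed by the explorer. Before the first fault, given the forest, the answers are independent with law $P$ on $\varphi(R_0)$ and law $Q$ elsewhere. We can thus couple the simulation with a real run on $\varphi(R_0)$, so that they agree until a fault occurs or the budget ends.

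*Step 3: faults are rare.* A fault requires either two zone vertices with the same image, or a preimage in $R^+$ outside the zone.

For the first case, condition on the genealogy of a small forest, meaning which ports are open. This determines all tree distances within $R_0$. The steps inside links remain independent and uniform. A collision in the zone gives $y,y'\in R_0$ at tree distance at least $0.9g$ whose images are within distance $2J$. One of them, say $y$, lies at least $0.45g$ levels below their last common ancestor.

The top tree has depth at most $0.04g$. So the last $k=\lfloor0.4g\rfloor$ steps to $y$ lie outside it, and they are independent of $y'$ and of the earlier steps. Since $n\ge2$, at least $(k-1)/2$ of them are uniform among $b$ children. Different choices give different images, because $2k<g$. A ball of radius $2J$ has at most $3b^{2J}$ nodes. A union bound over pairs therefore bounds the probability of this case by
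$$3r^2b^{2J-(k-1)/2}\le Cr^2b^{-g/10}.$$

For the second case, let $y\in R^+$ be outside the current zone, with $\varphi(y)=v$. Put $y'=y$ if $y\in R_0$, and otherwise let $y'$ be the last hub above $y$. For large $C_*$, we have $n+\log_2r\le J/2$. Then $y'$ lies at least $J/2$ levels below a hub $u$ that is currently lost. Also $\varphi(y')$ is one of at most $r^C$ nodes within distance $\log_2r$ of $v$.

The event that $u$ is currently lost and that the next request is $v$ does not depend on the variables below $u$. Given that $u$ is a hub, the probability that a vertex below it, within the depth of the forest, lies in $R_0$ equals the probability that a random descent from $u$ visits that vertex. This descent chooses a uniform port at each hub level and a uniform child elsewhere. By the girth bound, its image at any fixed level at least $J/2$ below $u$ equals a given node with probability at most $2^{-\lfloor J/2\rfloor}$.

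Summing over requests, hubs, levels and images bounds the probability of the second case by
$$N_{\max}\cdot mM\cdot d\cdot r^C\,2^{-\lfloor J/2\rfloor}.$$
Both prefactors, and $1/\zeta$, are at most $(r/\varepsilon)^C$. For large $C_*$, it follows that $\Pr(\text{small forest and a fault})\le\zeta/12$.

*Step 4: conclusion.* Let $E$ be the event that the forest is not small, or a fault occurs, or the real run exceeds $N_{\max}$ probes. By Markov's inequality, a small forest with an overlong run has probability at most $\zeta/12$. With (6) and (7), this gives
$$\mathbb E[Z\mathbf 1_E]\le3mM\Big(\frac\zeta6+\frac\zeta{12}+\frac\zeta{12}\Big)=\frac{\varepsilon M}B.$$

Outside $E$, the explorer makes no more probes than $\mathcal A$. It also finds every last hub $u$ for which $\mathcal A$ probes $\varphi(H_u)$. The expected number of last hubs is $M$, so (5) and (8) give
$$\mathbb EN'\le N+2\varepsilon M,\qquad\mathbb EU\le6\varepsilon M\le M/2 .$$
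Lemma 11 now yields
$$N\ge\tfrac14mM\,\Gamma(h)-8e^h\varepsilon M .$$
The ratio of the first term to the second is at least $c\,m\lambda^2/(c_1hd)\ge c/(c_1C_1)$, which exceeds $2$ for small $c_1$. Therefore
$$N\ge\tfrac18mM\,\Gamma(h)\ge\frac{c\,r}{\lambda^2}\Big(\frac d{\varepsilon\lambda^2}\Big)^{\gamma}.\qquad∎$$

### A2.5 Proof of Corollary 6

Let a retriever with the list use at most $N$ probes in expectation. Stop it, returning nothing, if it is about to exceed $N/\varepsilon$ probes. It now misses at most $2\varepsilon r$ nodes in expectation.

We simulate it without a list. Draw independent $X'_v\sim Q$ for all nodes, and present $\{v:X'_v\in A\}$ as the list. Present the attribute of $v$ as $X'_v$ if $v$ is listed. Otherwise present $X_v$ if $X_v\notin A$, and a fresh sample from $Q(\cdot\mid A^c)$ if $X_v\in A$. Each simulated probe uses one real probe.

The list agrees with the presented attributes. These have law exactly $Q$ outside $R$. On $R$, they all equal the true attributes except with probability $r(P(A)+Q(A))\le\varepsilon$. The simulation therefore misses at most $3\varepsilon r$ nodes and makes at most $2N$ probes in expectation. Apply Theorem 5 with $3\varepsilon$. ∎

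### A2.6 Proof of Theorem 7

Let $R=(v_0,\dots,v_d)$ be a uniformly random downward path from $s$. The recall condition gives some $j\ge d/2$ with $\Pr(v_j\in S)\ge4/5$. Let $F$ be the set of depth-$j$ vertices at or below which a probe is made. Let $\mathbb Q$ be the law for $R=\{s\}$, and let $\pi_u$ be the path to $u$ with $s$ removed.

The event $u\notin F$ does not depend on attributes below $u$. A change of measure on $\pi_u$, followed by taking complements, gives for every $x\ge0$
$$\frac45\le\Pr(v_j\in F)=\sum_u\mathbb E_{\mathbb Q}\big[e^{Y(\pi_u)}\mathbf 1\{u\in F\}\big]\le\Pr_P(\Sigma_j>-x)+e^{-x}\,\mathbb E_{\mathbb Q}|F|.$$

Under $P$, the steps of $\Sigma_j$ have mean $\mathrm{KL}-\log b$. If the mean is zero, their variance is positive and finite. The central limit theorem then bounds the first term by $3/5$ for $x=c\sqrt j$. If the mean is negative, the law of large numbers gives the same bound for $x=cj$. In either case $\mathbb E_{\mathbb Q}|F|\ge e^x/5$, and $|F|$ is at most the number of probes. ∎

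### A2.7 Proof of Theorem 8

Write $R=(v_0,\dots,v_d)$. In (3), every $m_v$ is nonnegative: it equals $T_v$ if $x_v>0$, and $(\mathbf L\mathbf x)_v\le0$ if $x_v=0$. For $v\ne s$ with parent $p$, summing (3) over the subtree of $v$ gives
$$f_v:=\psi(X_p,X_v)(x_p-x_v)=\sum_{u\text{ at or below }v}m_u\ge0 .$$
Thus both $\mathbf x$ and the flow $f$ are nonincreasing away from the seed.

**Irrelevant subtrees conduct well.** Choose $q>0$ such that, for independent $X,X'\sim Q$,
$$\Pr(\psi(X,X')<q)\le0.01\le\Pr(\psi(X,X')\le q).$$
Call an edge *strong* if its weight is at least $q$. In an irrelevant subtree, keep two children of each vertex. Every vertex is *$0$-good*. A vertex is *$(k+1)$-good* if the six edges in the two levels below it are strong and at least two of its four grandchildren are $k$-good.

The probability $p_k$ of not being $k$-good satisfies $p_{k+1}\le0.06+4p_k^3$, so $p_k\le0.07$. Hence, with probability at least $0.93$, a vertex is *good*, meaning $k$-good for all $k$. A good vertex has two good grandchildren. Splitting flow equally between them, recursively, gives a unit flow to infinity. Its energy, the sum of squared flows divided by weights, is at most $\sum_{k\ge0}2^k\cdot4\cdot4^{-k}/q=8/q$.

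**Many places on the path leak.** For $1\le j\le d/6-1$, let $z_j$ be a child of $v_{3j}$ outside $R$. Let $A_j$ be the event that

- $z_j$ is good,
- the edge $v_{3j}z_j$ is strong, and
- the edge $v_{3j+1}v_{3j+2}$ has weight at most $q$.

The events $A_j$ involve disjoint sets of nodes, so they are independent. If the three path nodes involved had law $Q$, then $A_j$ would have probability at least $0.92\cdot0.01>0.009$. Choose $a>0$ such that a product of three independent likelihood ratios is below $a$ with $Q$-probability at most $0.004$. Then $\Pr(A_j)\ge0.005a$ under the true law, whatever $\psi$ is. By a Chernoff bound, at least $cd$ of these events occur with probability at least $1-e^{-cd}$.

**Each leak loses a fixed fraction.** Suppose $A_j$ occurs, and write $v=v_{3j}$ and $z=z_j$. Let $\mathcal D$ be the sum of $\psi(X_u,X_{u'})(x_u-x_{u'})^2$ over the edge $vz$ and all edges below $z$. Summation by parts gives
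$$\mathcal D=f_zx_v-\sum_{u\text{ at or below }z}m_ux_u\le f_zx_v .$$
There is a unit flow from $v$ to infinity through $z$ with energy at most $9/q$. Pairing it with the differences of $\mathbf x$ and applying Cauchy–Schwarz gives $x_v^2\le9\mathcal D/q$. Hence $f_z\ge qx_v/9$.

On the other hand, $f_{v_{3j+2}}\le qx_{v_{3j+1}}\le qx_v$. Therefore
$$f_{v_{3j}}\ge f_z+f_{v_{3j+2}}\ge\tfrac{10}9\,f_{v_{3j+2}} .$$

If the support contains half of $R$, it contains every $v_{3j+2}$ in our range, and each of these receives flow at least $1$. Multiplying the last inequality over the events that occur gives $\Delta\ge(10/9)^{cd}$. Finally, mass is held only by support nodes and their children, so
$$\Delta=\sum_vm_v\le(b+1)^2\,|\mathrm{supp}(\mathbf x)|.$$
After decreasing $c$, this proves the theorem for $d\ge C$. ∎
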